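# Infinite-Time Universal Approximation of All Non-Sensitive Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs are known to track a multistable system for all time, from all but a small volume of initial conditions, when its trajectories settle on hyperbolic equilibria, hyperbolic cycles, or certain manifolds of these. We show that neither hyperbolicity nor periodicity is needed. Call a flow *non-sensitive* if, at every tolerance, almost every trajectory is accompanied forever by a positive volume of others. In dimension at least three, every non-sensitive flow can be approximated on $[0,\infty)$, in its own state space, by every $C^2$-dense affine class of vector fields, including shallow tanh networks. This covers quasiperiodic attractors with arbitrary frequencies. The condition is exact: a flow is approximable in every continuous volume-preserving coordinate system if and only if it is non-sensitive. The dimension bound is sharp. The main ingredient is a finite-parameter family of networks in which an open set of initial conditions can be made to follow any Lipschitz curve, on schedule, forever.

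## 1 Introduction

A model of a neural circuit should keep following the circuit after the training window ends. Ságodi and Park [1] made this demand precise through *$\varepsilon$-$\delta$ closeness*: outside a set of initial conditions of measure less than $\delta$, the error stays below $\varepsilon$ at all times. They showed that Neural ODEs meet it for Morse–Smale targets, and for normally hyperbolic manifolds of equilibria or isochronous cycles. Their models use no extra state variables, and their argument is not tied to an architecture.

How far does such a guarantee extend? The method of [1] builds finitely many sinks and cycles and tunes their periods. Already two oscillators with incommensurate frequencies fall outside its scope. Three obstacles appear:

- **Frequency locking.** Arbitrarily small errors in a vector field can turn quasiperiodic motion into periodic motion.
- **Unbounded information.** A general aperiodic trajectory imposes a new constraint in every time window, but a network has finitely many weights.
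- **Loss of volume.** Expanding dynamics can unpack the digits of a weight into a long signal. The same expansion separates initial conditions, which must stay together.

We overcome all three with a model that alternates expansion and folding. Expansion reads instructions from the weights. Each fold turns the stretched set of states into a direction that is then contracted.

### 1.1 Main Results (Informal)

> **Theorem NS** (Non-sensitive systems; see Theorem 2). *In dimension $n\ge3$, every non-sensitive flow is $\varepsilon$-$\delta$ close to a finite Neural ODE on the same state space, for all $\varepsilon,\delta>0$.*

> **Theorem CH** (Characterization; see Theorem 3). *The non-sensitive flows are exactly those that remain approximable when the initial state is slightly mismeasured. They are also exactly those that are approximable in all continuous volume-preserving coordinates.*

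> **Theorem TR** (Tracking; see Theorem 1). *By tuning finitely many output weights, one can make each of finitely many small cubes of initial conditions follow its own arbitrary uniformly continuous curve for all time.*

### 1.2 Contributions

1. We replace the list of attractor types in [1] by one condition, and prove that it is necessary for a coordinate-free guarantee.
2. We construct open sets of orbits whose coarse position is prescribed at *every* step, with bounded timing error. The construction works in every family $C^2$-close to a fixed finite-parameter family.
3. We show that the approximation theorem fails in the plane (Proposition 4).

**Scope.** We assume $C^2$ density where [1] assumes $C^1$ density, and we require an affine class. Standard smooth networks satisfy both assumptions. Our results concern existence, and give no training algorithm.

### 1.3 Related Work

Classical theorems cover bounded time intervals [2], or unbounded ones under fading memory or incremental stability [3, 4]. Recent long-time results for time-dependent Neural ODEs use resets to the true state or a stable limit cycle [5]. The closest approximation theorems are those of [1], which lists quasiperiodic tori among its limitations. The universal polynomial ODE of Bournez and Pouly [6] follows any continuous signal, but it uses many auxiliary variables and one exactly chosen initial state.

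Our mechanism comes from wandering domains near homoclinic tangencies, constructed by Colli and Vargas [7] and Kiriki and Soma [8]. Berger and Biebler [9] obtained such domains in five-parameter families. We take two ideas from them: excursions of geometrically growing length, and the use of several parameters to hold the most recent tangencies in place. Kiriki, Nakano and Soma [10] prescribe the itinerary of a wandering domain on a set of times of density one, using perturbations in an infinite-dimensional space.

These results do not give $\varepsilon$-$\delta$ closeness, which tolerates neither an uncontrolled stretch of time nor a drifting clock. Lemma 8 removes both difficulties. Its alternating refinement of two Cantor sets is in the spirit of Moreira and Yoccoz [11].

Non-sensitivity is a form of measure-theoretic equicontinuity, a notion due to Gilman [12]; see also [13].

## 2 Preliminaries

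Let $\mathcal X\subset\mathbb R^n$ be bounded and open with smooth boundary, and let $\mu$ be normalized Lebesgue measure on it. A **flow** is a continuous semiflow $\varphi_t:\mathcal X\to\mathcal X$, $t\ge0$, whose orbits are relatively compact in $\mathcal X$. Every $C^1$ field on $\overline{\mathcal X}$ that points strictly inward at the boundary generates one.

**Definition 1 (Hypothesis class).** A class $\hat{\mathcal F}$ has the **affine $C^2$ UAP** if it is an affine subspace of $C^2(\mathbb R^n,\mathbb R^n)$ whose restrictions are dense in $C^2(\overline{\mathcal X},\mathbb R^n)$.

One-hidden-layer networks of arbitrary finite width have this property for every non-polynomial $C^2$ activation [14, Theorem 4.1]. So do the same networks with a leak term $-x$, and so do polynomial fields. All approximants constructed below point strictly inward at $\partial\mathcal X$.

## 3 Approximation Metric

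**Definition 2 ([1]).** Flows $\varphi$ and $\hat\varphi$ are **$\varepsilon$-$\delta$ close** if
$$\mu\{x:\ \sup_{t\ge0}|\varphi_t(x)-\hat\varphi_t(x)|\ge\varepsilon\}<\delta .$$

We call $\varphi$ **approximable** if for all $\varepsilon,\delta>0$ this holds for the flow of some $\hat f\in\hat{\mathcal F}$. We call it **approximable with tolerance** if for all $\varepsilon,\delta>0$ there are $\hat f\in\hat{\mathcal F}$, $\rho>0$ and a set $A$ with $\mu(A)>1-\delta$ such that
$$\sup_{t\ge0}|\varphi_t(x)-\hat\varphi_t(x')|<\varepsilon\qquad\text{whenever }x\in A,\ |x'-x|\le\rho .$$

For a fixed flow, write $d_T(x,x')=\sup_{0\le t\le T}|\varphi_t(x)-\varphi_t(x')|$ and $d=\sup_Td_T$. The ball $B_d(x,\varepsilon)=\{x':d(x,x')\le\varepsilon\}$ is closed in $\mathcal X$.

## 4 Main Results

### 4.1 Target Class

**Definition 3.** A flow is **non-sensitive** if for every $\varepsilon>0$ we have $\mu(B_d(x,\varepsilon))>0$ for almost every $x$.

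**Example.** Suppose almost every trajectory lies in a separable subset of $C_b([0,\infty),\mathbb R^n)$. Then countably many $d$-balls of radius $\varepsilon/2$ cover almost all of $\mathcal X$. Almost every point lies in one of positive measure, so the flow is non-sensitive.

This applies whenever almost every trajectory is asymptotic to an almost periodic function with frequencies in a fixed countable set. It therefore includes:

- the Morse–Smale systems and continuous attractors treated in [1];
- all flows whose trajectories converge almost everywhere;
- flows whose trajectories are asymptotic to quasiperiodic motions with a fixed frequency vector, Diophantine or not;
- flows whose trajectories are asymptotic to limit-periodic motions on a solenoid.

A flow is also non-sensitive if almost every trajectory is Lyapunov stable, whatever its asymptotic behavior.

### 4.2 Tracking Arbitrary Curves

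**Theorem 1 (Tracking).** *Let $n\ge3$, let $\hat{\mathcal F}$ have the affine $C^2$ UAP, let $K\subset\mathcal X$ be compact, and let $\varepsilon>0$. There is $h>0$ with the following property.*

*Fix disjoint closed cubes $Q_1,\dots,Q_m$ of diameter at most $h$ that meet $K$, and a modulus of continuity. There is an affine family $(\hat f_\theta)_{\theta\in\Theta}\subset\hat{\mathcal F}$ with $mP$ real parameters, where $P$ depends only on $n$, such that for any curves $y_j:[0,\infty)\to K$ with this modulus and $y_j(0)\in Q_j$, some $\theta$ gives*
$$|\hat\varphi^{\,\theta}_t(x)-y_j(t)|\le\varepsilon\qquad\text{for all }t\ge0,\ x\in Q_j,\ j\le m .$$

*Proof sketch* (full proof in Appendices A and B).

**Step 1: A lattice of routes.** Place cross-sections near the points of a fine lattice, and join neighbors by many fast and slow tubes. Coordinates within a section select the next tube.

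**Step 2: Folding.** Some tubes fold the section. If the orbit meets these folds with sufficient precision, an open set travels with it forever.

**Step 3: Selection.** Many tubes have the same destination and nominal duration. Choosing among them nearly aligns each fold while respecting the prescribed route and schedule. The remaining errors are corrected by a convergent sequence of parameter changes. ∎

**Remark (Interpretation).** For $n=3$ the proof gives $P=39$. Thus a three-dimensional tanh Neural ODE with a fixed hidden layer can generate every 1-Lipschitz signal in $K$ that starts in a given small cube. It does so from every point of that cube, and only 39 combinations of output weights depend on the signal.

### 4.3 Universal Approximation for Non-Sensitive Systems

**Theorem 2 (UAP).** *Let $n\ge3$ and let $\hat{\mathcal F}$ have the affine $C^2$ UAP. Every non-sensitive flow is approximable with tolerance, and in particular approximable.*

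*Proof.* Choose a compact $K\subset\mathcal X$ such that the set $E$ of points whose orbits lie in $K$ has measure greater than $1-\delta/4$. Almost every $x\in E$ satisfies $\mu(B_d(x,\varepsilon/8))>0$. Among these points take a maximal set with pairwise $d$-distances greater than $\varepsilon/4$. It is countable, because its $\varepsilon/8$-balls are disjoint. Its $\varepsilon/4$-balls cover almost all of $E$.

By inner regularity there are disjoint compact sets $E_1,\dots,E_l\subset E$, each of $d$-diameter at most $\varepsilon/2$, with total measure greater than $1-\delta/2$.

Take $h$ from Theorem 1 for accuracy $\varepsilon/4$. Choose a grid of cubes of diameter at most $h$, so fine that each meets at most one $E_i$. Shrink the cubes to make them disjoint, losing measure less than $\delta/4$. Let $Q_1,\dots,Q_m$ be those that still meet $\bigcup E_i$, and pick $x_j$ in each intersection.

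The curves $y_j(t)=\varphi_t(x_j)$ have a common modulus of continuity, since $\varphi$ is uniformly continuous on $[0,1]\times K$. Theorem 1 then gives
$$\sup_t|\varphi_t(x)-\hat\varphi_t(x')|\le3\varepsilon/4\qquad\text{for }x\in Q_j\cap\textstyle\bigcup E_i,\ x'\in Q_j .$$
Finally, discard the points within $\rho$ of the faces of the cubes. For small $\rho$ they have measure less than $\delta/4$. ∎

### 4.4 Sharpness

**Theorem 3 (Characterization).** *Let $n\ge3$ and let $\hat{\mathcal F}$ have the affine $C^2$ UAP. For a flow $\varphi$, the following are equivalent.*

1. *$\varphi$ is non-sensitive.*
2. *$\varphi$ is approximable with tolerance.*
3. *$\psi^{-1}\varphi_t\psi$ is approximable for every compactly supported volume-preserving homeomorphism $\psi$ of $\mathcal X$.*

In particular, conditions 2 and 3 do not depend on the architecture.

**Proposition 4 (Failure in the plane).** *There is a smooth, strictly inward-pointing, non-sensitive system on an annulus such that, for almost every one of its trajectories, no trajectory of a real-analytic field on $\mathbb R^2$ stays within $1/10$ of it for all time.*

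Hence Theorem 2 is false for tanh networks when $n=2$. Both results are proved in Appendix C.

## 5 Discussion

**Summary.** From dimension three on, sensitive dependence is the only coordinate-free obstruction to infinite-horizon approximation. Structural instability and the arithmetic of frequencies impose no further restriction.

**Limitations.**

*Mechanism.* Our models reproduce trajectories through a fine network of tubes, and their vector fields need not resemble the target's. Agreement for all time therefore does not identify a mechanism.

*Precision.* The models tolerate errors in the initial state, but their weights are tuned exactly, as in the period matching of [1].

*Sensitive targets.* A sensitive flow can be approximable in particular coordinates, for instance when it belongs to the hypothesis class. Theorem 3 does not classify these cases, and the coordinate change that defeats approximation is only continuous.

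---

**Classical results used.** Beyond standard analysis and differential topology, the appendices use the Poincaré–Bendixson theorem and a permutation lemma from [15], stated where it is needed. No theorem from [7–11] is assumed.

## Appendix A. Steering a Family of Maps

### A.1 The model

Write $z=(u,s)\in\mathbb R\times\mathbb R^{n-2}$. Let $B$ be the closed unit ball of $\mathbb R^{n-2}$, let $e$ be its first basis vector, and put $s^1=e^\top s$.

A **label** is a *move* in $\{-1,0,1\}^n$ together with a *sign*. There are $L=2\cdot3^n$ labels. Set $M=(300L)^2$, and let $P$ be the least integer with
$$4^{(5/4)^{P-1}}\ge(3M)^{310}.\tag{1}$$

Each **letter** $b$ has an interval $I_b=[c_b-\ell_b,c_b+\ell_b]$ and a domain $R_b=I_b\times B$. There are two sorts of letters.

*Regular letters.* There is one for each center $c_b=(5k+5/2)/M\in[-1/4,1/4]$, $k\in\mathbb Z$. It has a label and one of three kinds:

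- narrow forward, with $\ell_b=1/(2M)$;
- wide forward, with $\ell_b=2/M$;
- backward, with $\ell_b=1/M$.

Assign the $3L$ combinations cyclically. The intervals are disjoint and miss $0$. Moreover,
$$\text{each }x\in[-\tfrac18,\tfrac18]\text{ is within }8L/M\text{ of a center with any given label and kind.}\tag{2}$$

*Folds.* There is one for each $i\in\mathcal I=\{1,\dots,m\}\times\mathbb Z/P\mathbb Z$. Folds have move $0$ and disjoint intervals in $(1/3,1/2)$.

Let $\Theta=[-1/2,1/2]^{\mathcal I}$, with the maximum norm. With $\xi=(u-c_b)/\ell_b$, the model maps are
$$
G_b^0(z,\theta)=\begin{cases}
(\xi,\ c_be)&b\text{ forward},\\
(\xi,\ (c_b+\ell_bs^1)e)&b\text{ backward},\\
(\theta_b+\xi^2/8+M^{-1/2}s^1,\ c_be)&b\text{ a fold}.
\end{cases}
$$
The model **delay** $r_b^0$ is $\pm1/2$ for a regular letter, according to its sign, and $0$ for a fold.

Given $N_0\ge12$, define
$$N_{k+1}=\lceil5N_k/4\rceil\le\tfrac43N_k,\qquad t_0=0,\qquad t_{k+1}=t_k+1+N_k+N_{k+1}.$$
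The $t_k$ are the **fold steps**.

**Proposition 5 (Steering).** *There are $N_0$ and $\eta,\varrho_*>0$ such that the following holds. For each $j\le m$, integer $t\ge0$ and letter $b$, let $G_b^{j,t}$ and $r_b^{j,t}$ be within $\eta$ of $G_b^0$ and $r_b^0$ in $C^2(R_b\times\Theta)$. Prescribe a move for each $j$ and each non-fold step.*

*Then there are $\theta\in\Theta$ and words $(b_t^j)_{t\ge0}$ with the fold $(j,k\bmod P)$ at step $t_k$, and regular letters with the prescribed moves elsewhere, having this property. If $|\hat z_0-(c_{(j,0)},0)|\le\varrho_*$, the orbit $\hat z_{t+1}=G^{j,t}_{b^j_t}(\hat z_t,\theta)$ satisfies*
$$\hat z_t\in R_{b_t^j}\ \text{ for all }t,\qquad\Big|\sum_{t<N}r^{j,t}_{b_t^j}(\hat z_t,\theta)\Big|\le7\ \text{ for all }N.$$

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on the alphabet. In particular they are independent of word lengths. We choose $N_0$ large, and then $\eta$ small. Every word occupies specified consecutive steps for a specified $j$, so we omit these superscripts and write $G_b=(U,S)$.

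### A.2 Chains

A **chain** for a word $(b_t)$ is a sequence of states
$$Z_t=(u_t,s_t,p_t,q_t)\in[-\tfrac12,\tfrac12]\times B^3,$$
one before each letter and one after the last, with $z_t=(u_t,s_t)\in R_{b_t}$. The column $\binom1{p_t}$ is a tangent direction, and the row $(1,q_t)$ is a covector. With $A=D_zG_{b_t}(z_t)$, we require at a regular letter
$$z_{t+1}=G_{b_t}(z_t),\qquad A\tbinom1{p_t}\parallel\tbinom1{p_{t+1}},\qquad(1,q_{t+1})A\parallel(1,q_t),\tag{3}$$
and at a fold
$$s_{t+1}=S(z_t),\qquad(1,q_{t+1})A\tbinom1{p_t}=0,\qquad p_{t+1}=0,\quad q_t=0.\tag{4}$$

Thus a chain is an orbit except at folds. There it satisfies a tangency condition and may jump in $u$. The **gap** at a fold is $U(z_t)-u_{t+1}$.

A chain has **data** $(\sigma,v)\in B\times[-1/2,1/2]$ if $(s,p)=(\sigma,0)$ in its first state and $(u,q)=(v,0)$ in its last. For an infinite word the second condition is omitted. Data are zero unless specified. For a finite word $\omega$, let $R(\omega)$ be the sum of the delays along its chain.

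**Lemma 6 (Chains).**

(a) *Every word has a unique chain with given data. Its states are $O(\eta)$-Lipschitz in $\theta$. At a fold $i$, so is the gap minus $\theta_i$.*

(b) *If two chains have the same $\theta$ and the same letters at steps $a\le t<a'$, then*
$$|Z_t-Z'_t|\le2\cdot4^{-\min(t-a,\,a'-t)}\qquad(a\le t\le a').$$
*If both start at $a$ with the same $\sigma$, the bound is $2\cdot4^{-(a'-t)}$.*

(c) *In any chain, the delays over a subword $\omega$ sum to $R(\omega)+O(\eta)$. In particular $R(\omega\omega')=R(\omega)+R(\omega')+O(\eta)$. Also, $R(\omega)$ is $O(\eta|\omega|)$-Lipschitz in $\theta$.*

*Proof.* Measure states by the maximum of the norms of their four components. Solve (3) or (4) for $(u_t,q_t,s_{t+1},p_{t+1})$ in terms of $(s,p,u',q')=(s_t,p_t,u_{t+1},q_{t+1})$. In the model the solutions are
$$
\begin{array}{ll}
(c+\ell u',\ 0,\ ce,\ 0)&\text{forward},\\
(c+\ell u',\ \ell^2(q'e)e^\top,\ (c+\ell s^1)e,\ \ell^2p^1e)&\text{backward},\\
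(c-4\ell^2M^{-1/2}p^1,\ 0,\ ce,\ 0)&\text{fold}.
\end{array}
$$
They are independent of $\theta$ and $1/8$-Lipschitz. In each case the scalar equation for $u_t$ has derivative bounded away from zero on $I_b$. By the implicit function theorem, the perturbed solution is unique and $O(\eta)$-close to the model solution in $C^1$, jointly with $\theta$.

A chain is therefore the fixed point of a $1/4$-contraction on sequences of states, and this contraction is $O(\eta)$-Lipschitz in $\theta$. This gives (a).

At an interior step, the differences $\Delta_t=|Z_t-Z_t'|\le2$ satisfy $\Delta_t\le\frac14\max(\Delta_{t-1},\Delta_t,\Delta_{t+1})$. At a common start the same holds without $\Delta_{t-1}$. Iterating gives (b).

Delays are $O(\eta)$-Lipschitz and the bounds in (b) are summable. With (a), this gives (c). ∎

The displayed solutions also show that each $z_t$ has distance at least $1/C$ from $\partial R_{b_t}$.

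For a word $\omega$ without folds, let $X_\omega(\sigma,v)$ be the first $u$-coordinate of its chain, and $Y_\omega(\sigma,v)$ the last $s$-coordinate. The $(u,s)$ equations form a contraction on their own, so these are $C^2$ functions describing the unique orbit with the given data. By (3),
$$\partial_vY_\omega=p_{\rm last},\qquad\partial_\sigma X_\omega=-q_{\rm first},\tag{5}$$
$$\partial_vX_\omega=\prod_t(\partial_uU+\partial_sU\,p_t)^{-1},\qquad\partial_\sigma Y_\omega=\prod_tB_t,\qquad B_t=\partial_sS-\partial_uS\,q_t,\tag{6}$$
with later factors on the left. Here $B_t$ describes the action of the derivative on $\ker(1,q_t)$ in the coordinate $s$.

**Lemma 7 (Distortion).** *Fix $\theta$. Words $\alpha$ of backward letters and $\beta$ of forward letters have scales $\Lambda_\alpha,\Lambda_\beta>0$, equal to $1$ for the empty word, such that for all data*
$$\partial_vX_\beta=\Lambda_\beta(1+O(\eta)),\qquad e^\top\partial_\sigma Y_\alpha=\Lambda_\alpha(e^\top+O(\eta)),\qquad\|\partial_\sigma Y_\alpha\|\le2\Lambda_\alpha .$$
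*For a letter $b$ of the corresponding kind,*
$$\Lambda_{\beta b}=\ell_b\Lambda_\beta(1+O(\eta)),\qquad\Lambda_{b\alpha}=\ell_b\Lambda_\alpha(1+O(\eta)).$$

*Proof.* Put $\Lambda_\beta=\partial_vX_\beta(0,0)$. The logarithm of each scalar factor in (6) equals $\log\ell_{b_t}+O(\eta)$ and is $O(\eta)$-Lipschitz in $Z_t$. Summing the bounds of Lemma 6(b) proves both claims about $\beta$.

For a backward letter, $B_t=\ell_{b_t}(ee^\top+F_t)$, where $F_t$ has size $O(\eta)$ and is $O(\eta)$-Lipschitz in $Z_t$. Let $\Pi$ be any nonempty product of matrices $ee^\top+F_t$ with $\|F_t\|=O(\eta)$, and put $\pi=e^\top\Pi e$.

Each factor, and its transpose, maps the cone $\{|x^\perp|\le x^1\}$ into $\{|x^\perp|\le O(\eta)x^1\}$. Hence $\pi>0$, and both $\Pi e$ and $\Pi^\top e$ equal $\pi(e+O(\eta))$. Applying the cone property to $e+x$, for a unit vector $x\perp e$, gives $\Pi x=O(\eta)\pi$. Thus
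$$\Pi=\pi(ee^\top+O(\eta)).$$
Apply this to the products before and after one factor. It shows that the derivative of $\log\pi$ with respect to each $F_t$ is bounded. Setting $\Lambda_\alpha=e^\top\partial_\sigma Y_\alpha(0,0)e$ and summing Lemma 6(b) again proves the claims about $\alpha$. ∎

### A.3 Closing a gap with prescribed labels

**Lemma 8 (Gap selection).** *Fix $|\theta|\le1/10$ and a fold $i$ at a step $t\ge N$. Starting from empty words, build $\alpha$ and $\beta$ in $N$ rounds. Each round appends a forward letter to $\beta$ and then prepends a backward letter to $\alpha$. The label of each new letter may be dictated by any rule depending on the earlier choices.*

*The letters can be chosen so that the gap of $\alpha i\beta$ has absolute value at most $4^{-N}$.*

*Proof.* For $a\in I_i$, put $z=(a,Y_\alpha(\sigma,a))$ and
$$H(a,\sigma,v)=U_i(z)-X_\beta(S_i(z),v).$$
Up to an additive constant, $H(a,0,0)$ is within $M^{-1/2}+O(\eta)$ of $\xi^2/8$. Its minimum is therefore interior. By (5), the equation $\partial_aH=0$ is the tangency condition in (4). Uniqueness of chains shows that the gap of $\alpha i\beta$ is
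$$D(\alpha,\beta)=\min_aH(a,0,0).$$

Differentiate $H$ in $\sigma$ and $v$, apply Lemma 7, and integrate. Uniformly in $a$,
$$H(a,\sigma,v)=H(a,0,0)+M^{-1/2}\Lambda_\alpha(\sigma^1+O(\eta))-\Lambda_\beta(v+O(\eta)).$$
Appending $b$ to $\beta$ replaces $v=0$ by $c_b+O(\eta)$. Prepending $b$ to $\alpha$ replaces $\sigma=0$ by $c_be+O(\eta)$. Taking minima,
$$
\begin{aligned}
D(\alpha,\beta b)&=D(\alpha,\beta)-\Lambda_\beta(c_b+O(\eta)),\\
D(b\alpha,\beta)&=D(\alpha,\beta)+M^{-1/2}\Lambda_\alpha(c_b+O(\eta)).
\end{aligned}\tag{7}
$$

We maintain the invariant
$$|D|\le\Lambda_\beta/8,\qquad1/3\le\Lambda_\alpha/\Lambda_\beta\le3.$$
It holds initially, when $D=\theta_i+O(\eta)$.

By (2), choose a forward letter $b$ with the dictated label and with center within $8L/M$ of $D/\Lambda_\beta$. Take it wide if $\Lambda_\alpha\ge\Lambda_\beta$, and narrow otherwise. By (7), the new gap $D'$ satisfies
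$$|D'|\le\frac{9L}M\Lambda_\beta\le\frac{27L}M\Lambda_\alpha\le\frac18M^{-1/2}\Lambda_\alpha .$$
So (2) also provides a backward letter $b'$ with the dictated label and with center within $8L/M$ of $-D'/(M^{-1/2}\Lambda_\alpha)$. The resulting gap satisfies
$$|D''|\le9LM^{-3/2}\Lambda_\alpha\le\Lambda_{b'\alpha}/30 .$$

The ratio of scales has been multiplied by $\frac12+O(\eta)$ if it was at least $1$, and by $2+O(\eta)$ otherwise. It remains in $[1/3,3]$. Hence $|D''|\le\Lambda_{\beta b}/10$, and the invariant is restored. After $N$ rounds, $|D|\le(3/M)^N\le4^{-N}$. ∎

### A.4 Proof of Proposition 5

Put $\varrho_k=(3M)^{-10N_k}$ and $\varrho_*=\varrho_0^{31}$. Then $\varrho_{k+1}\ge\varrho_k^{4/3}$.

**Step 1: Words and parameters.** Start with $\theta^{-1}=0$ and empty words $W_{-1}^j$. At stage $k$, working at the parameter $\theta^{k-1}$, extend each word to
$$W_k^j=W_{k-1}^j\ \alpha_k^j\ (j,k\bmod P)\ \beta_k^j .$$
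The moves are the prescribed ones, and the signs are specified in Step 2.

For $k=0$, take $\alpha_0^j$ empty. Take for $\beta_0^j$ a forward word of length $N_0$ whose first center is within $8L/M$ of $0$. The gap then has size at most $(8L+2)/M+O(\eta)\le1/100$.

For $k\ge1$, apply Lemma 8 with $N=N_k$. By Lemma 6(b), the new gap in $W_k^j$ has size at most $C4^{-N_k}$, and each older gap changes by at most $C4^{-N_{k-1}}$.

We now choose $\theta^k$ so that the last $P$ gaps of every $W_k^j$ vanish (all its gaps, if there are fewer). These gaps belong to distinct folds $i\in\mathcal I$. Hold the other parameters fixed, and consider on these coordinates the map
$$\theta_i\longmapsto\theta_i-\operatorname{gap}_i(\theta).$$
It is $1/2$-Lipschitz by Lemma 6(a). It therefore has a fixed point whose distance from $\theta^{k-1}$ is at most twice the largest of these gaps at $\theta^{k-1}$. The older gaps in question vanished at the previous stage, so
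$$|\theta^0|\le1/50,\qquad|\theta^k-\theta^{k-1}|\le C4^{-N_{k-1}}\quad(k\ge1).\tag{8}$$

For large $N_0$, all the balls used lie in $\{|\theta|\le1/10\}$, and the induction continues. Let $\theta=\lim\theta^k$, and consider the infinite words.

The gap at $t_k$ vanishes at stage $k+P-1$. Summing its later changes and using (1), its final value satisfies
$$|\operatorname{gap}_k|\le C4^{-N_{k+P-1}}\le C\varrho_k^{31}\le\varrho_k^{30}.\tag{9}$$

**Step 2: The clock.** Fix $j$. At stage $k$, let $R_*=R(W_{k-1})$ at $\theta^{k-1}$, and assume inductively that $|R_*|\le3$. Give each new letter of $\alpha$ the sign opposite to the current $R(\alpha)$. Give each new letter of $\beta$ the sign opposite to the current $R_*+R(\beta)$. Break ties arbitrarily.

By Lemma 6(c), each letter changes the relevant sum by $\pm\frac12+O(\eta)$. Hence:

- every suffix $\alpha'$ of $\alpha_k$ has $|R(\alpha')|\le1$;
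- every prefix $\beta'$ of $\beta_k$ has $|R_*+R(\beta')|\le3$;
- $|R_*+R(\beta_k)|\le1$.

Consequently $|R(W_k)|\le2+O(\eta)$, and every prefix of $W_k$ longer than $W_{k-1}$ has $|R|\le5+O(\eta)$.

Since $|W_k|\le CN_k$, Lemma 6(c) and (8) show that all subsequent parameter changes alter these quantities by $O(\eta N_0)\le1/2$. This preserves the induction hypothesis. At the limit parameter, every partial sum of delays along the infinite chain has size at most $6+O(\eta)$.

**Step 3: Contraction over two excursions.** Let $(z_t)$ be the infinite chain and put $\zeta_k=z_{t_k+1}$. Let $\Phi_k$ be the composition of the maps at steps $t_k+1,\dots,t_{k+1}$. It consists of at most $3N_k$ regular maps followed by one fold, and
$$\Phi_k(\zeta_k)=\zeta_{k+1}+(\operatorname{gap}_{k+1},0).$$

Regular maps have first derivatives bounded by $3M$ and second derivatives bounded by $1$. Folds have $C^2$ norm at most $C$. For large $N_0$, orbits starting within $\varrho_k$ of $\zeta_k$ therefore stay within $\varrho_k^{1/2}$ of the chain through step $t_{k+1}$, and so stay in the required domains. On this ball the chain rule gives
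$$\|D\Phi_k\|,\ \|D^2\Phi_k\|\le CN_k(3M)^{6N_k}\le\varrho_k^{-1}.$$

Let $A_k=D\Phi_k(\zeta_k)$ and $K_k=\ker(1,q_{t_k+1})$. Since $p_{t_k+1}=0$, equations (3) and (4) give
$$A_k\tbinom10\in K_{k+1}.$$
The first $N_k$ letters of the excursion are forward letters, for which $\|B_t\|=O(\eta)$. Backward letters have $\|B_t\|\le1$. Hence
$$\|A_k|_{K_k}\|\le(C\eta)^{N_k}.$$
Every unit vector can be written as $a\binom10+w$ with $w\in K_k$ and $|a|,|w|\le2$. For small $\eta$ it follows that
$$\|A_{k+1}A_k\|\le2(C\eta)^{N_{k+1}}\varrho_k^{-1}+2\varrho_{k+1}^{-1}(C\eta)^{N_k}\le\varrho_k^{15}.\tag{10}$$

**Step 4: An open set follows the chain.** For a true orbit, put $x_k=\hat z_{t_k+1}-\zeta_k$. We show that $|x_k|\le\varrho_k^{15}$ for all $k$. Whenever this bound holds, Taylor's formula and (9) give
$$x_{k+1}=A_kx_k+w_k,\qquad|w_k|\le2\varrho_k^{29}.$$

Since $z_0=(c_{(j,0)},0)+O(\eta)$, the choice of $\varrho_*$ and (9) give $|x_0|\le2\varrho_0^{30}$. Then $|x_1|\le4\varrho_0^{29}\le\varrho_1^{15}$. If the bound holds at $k$ and $k+1$, then (10) gives
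$$|x_{k+2}|\le\varrho_k^{30}+2\varrho_{k+1}^{-1}\varrho_k^{29}+2\varrho_{k+1}^{29}\le\varrho_k^{27}\le\varrho_{k+2}^{15}.$$
The last inequality uses $15\cdot(4/3)^2<27$.

Thus the orbit follows the word forever. Its delay sums differ from those of the chain by at most $O(\eta)(1+\sum_kN_k\varrho_k^{1/2})=O(\eta)$. By Step 2 they have size at most $7$. ∎

## Appendix B. Proof of Theorem 1

Here the constants in $O(h)$ depend only on $n$. Take $h$ small compared with $\varepsilon$ and with $\operatorname{dist}(K,\partial\mathcal X)$. Choose $\tau>0$ so that curves with the given modulus vary by less than $h/2$ over time $9\tau$. Take the alphabet and constants of Proposition 5.

**Step 1: Injective maps.** Write $s^\perp=s-s^1e$. For small $\gamma>0$, define $\tilde G_b$ by replacing the second component of $G_b^0$ with
$$c_be+\gamma s,\qquad(c_b+\ell_bs^1)e+\gamma s^\perp,\qquad(c_b-\gamma\xi)e+\gamma s^\perp$$
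for forward letters, backward letters and folds, respectively.

These are orientation-preserving embeddings, within $\eta/2$ of the model maps in $C^2$. The image of $\tilde G_b$ lies in $\{|u|\le1,\ |s|\le1,\ s^1\in I_b\}$, so the images are disjoint. At $\theta=0$, enlarge the domains slightly, keeping them convex and keeping both domains and images disjoint.

**Step 2: Boxes.** Let $V$ be the set of points of $h\mathbb Z^n$ within $(\sqrt n+1)h$ of $K$. Within distance $h$ of each $\nu\in V$, place a small box $Z_\nu$ with positively oriented affine coordinates
$$(z,w)\in([-2,2]\times2B)\times[-\tau/8,\tau/8].$$
Choose the boxes disjoint from each other and from the cubes. This is possible because disjoint closed cubes of diameter at most $h$ cannot cover a ball of radius $h$.

Enlarge each $Q_j$ slightly to a further disjoint box, with positively oriented affine coordinates in $[-1,1]^{n-1}\times[-\tau/8,\tau/8]$. On every box set $g_0=\partial_w$. Let $\nu_0^j\in V$ be the center of $Q_j$, rounded down to the lattice.

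We require two sorts of connections:

- Whenever $\nu$ and $\nu'=\nu+h\,\mathrm{move}(b)$ lie in $V$, the enlarged $R_b$ in the top of $Z_\nu$ flows to the bottom of $Z_{\nu'}$. The map is $\tilde G_b(\cdot,0)$ and the time is $(1+r_b^0)\tau-\tau/4$.
- The top of the enlarged $Q_j$ flows to the bottom of $Z_{\nu_0^j}$ in time $\tau/2$. The map is an orientation-preserving affine embedding into the $\varrho_*/2$-ball about $(c_{(j,0)},0)$.

All departure sets are disjoint. So are all arrival sets, because the second sort arrives near $s^1=0$, and at different values of $u$ for different $j$.

**Step 3: Tubes.** Thicken the boxes slightly in the $w$ direction. Consider a connection with convex domain $R$, center $z_*$, map $G$ and duration $T$. Define $\Psi(z,t)$ near $t=0$ by flowing vertically upward from $z$, and near $t=T$ by flowing vertically backward from $G(z)$.

Join the two segments corresponding to $z_*$ by a smooth arc that otherwise avoids the thickened boxes. It can be kept within $O(h)$ of its start by detouring around the boxes it meets. Since $n\ge3$, general position makes all these arcs embedded and pairwise disjoint.

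The frames given by $D\Psi$ at the two ends of an arc have the same orientation, so they extend along it. Thus $\Psi$ extends smoothly to $R\times[0,T]$, with nonsingular derivative along $z=z_*$. Replace it by
$$\Psi\big(z_*+\chi(t)(z-z_*),\,t\big),$$
where $0<\chi\le1$ equals $1$ near both ends and falls to a very small constant within the two vertical segments. These maps are embeddings with disjoint images, and they meet the original boxes only at their ends.

Set $g_0=\Psi_*\partial_t$ on each image. This agrees with $\partial_w$ near the junctions. Extend $g_0$ smoothly so that it points strictly inward at $\partial\mathcal X$.

**Step 4: Parameters.** For a fold $i$, put $g_i=a(w)\chi_i(z)\partial_u$ in each $Z_\nu$, and $g_i=0$ elsewhere. Here $a$ is smooth, is supported in $(-\tau/8,0)$, and has integral $1$. The cutoff $\chi_i$ equals $1$ near $\{|u|\le1,\ |s|\le1,\ s^1\in I_i\}$, and is supported in a small neighborhood of this set.

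For the field $g_0+\sum_i\theta_ig_i$, the passage between the sections $\{w=0\}$ along letter $b$ is exactly $\tilde G_b(\cdot,\theta)$. It takes time $(1+r_b^0)\tau$.

Approximate $g_0$ in $C^2$ by $\hat f_0\in\hat{\mathcal F}$, and each $g_i$ by a difference $\hat f_i$ of two elements of $\hat{\mathcal F}$. Then
$$\hat f_\theta=\hat f_0+\sum_i\theta_i\hat f_i\in\hat{\mathcal F}.$$
There are finitely many passages, each from a compact set to a transverse section. Their maps and times, as $C^2$ functions of $(z,\theta)$, depend continuously on these fields in the $C^2$ topology. Close enough approximations therefore ensure the following for all $\theta\in\Theta$:

- The passage maps are within $\eta$ of $G_b^0$ in $C^2$. The passage times are $(1+r_b)\tau$, with $r_b$ within $\eta$ of $r_b^0$ in $C^2$.
- Each passage stays within $O(h)$ of its start.
- Every point of $Q_j$ reaches the section of $Z_{\nu_0^j}$ by time $\tau$, within $\varrho_*$ of $(c_{(j,0)},0)$.
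- The field points strictly inward at $\partial\mathcal X$.

The family has $mP$ parameters and does not depend on the curves.

**Step 5: Tracking.** Given the curves, define $\nu_k^j$ for $k\ge1$ as follows. If $k-1$ is a fold step, put $\nu_k^j=\nu_{k-1}^j$. Otherwise let $\nu_k^j$ be $y_j(k\tau)$ rounded down to the lattice. By the choice of $\tau$, the vector $(\nu_{k+1}^j-\nu_k^j)/h$ is a move, and it is $0$ at fold steps.

Apply Proposition 5 with these moves, using at step $k$ the passages out of $Z_{\nu_k^j}$. For letters leading out of $V$, which are never selected, use the model maps and delays.

For the resulting $\theta$, the orbit of every $x\in Q_j$ crosses the sections at $\nu_0^j,\nu_1^j,\dots$ at times $T_k$ with $|T_k-k\tau|\le8\tau$. For $t\in[T_k,T_{k+1}]$ we have $|t-k\tau|\le9\tau$, so both the orbit and $y_j(t)$ are within $O(h)$ of $\nu_k^j$. The same holds before $T_0$ with $k=0$. The error is thus $O(h)\le\varepsilon$ at all times. ∎

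## Appendix C. Proofs of Sharpness

### C.1 Proof of Theorem 3

Theorem 2 gives $1\Rightarrow2$. It also gives $1\Rightarrow3$: the maps $\psi^{\pm1}$ are uniformly continuous and preserve $\mu$, so conjugation preserves non-sensitivity.

**$2\Rightarrow1$.** Take $A$ and $\rho$ from the definition of tolerance. If $x,x'\in A$ and $|x-x'|\le\rho$, both target trajectories stay within $\varepsilon$ of $\hat\varphi_t(x)$, so $d(x,x')\le2\varepsilon$. For almost every $x\in A$, the set of such $x'$ has positive measure. Let $\delta\to0$.

**$3\Rightarrow1$.** Suppose that $A=\{x:\mu(B_d(x,\varepsilon))=0\}$ has positive measure. Choose a closed cube $Q\subset\mathcal X$ with $a=\mu(A\cap Q)/\mu(Q)>0$. Let $\mathcal H$ be the group of volume-preserving homeomorphisms equal to the identity outside the interior of $Q$. It is complete for uniform convergence of maps and their inverses.

For a subdivision $\mathcal G$ of $Q$ into congruent cubes, a *$\mathcal G$-pair* consists of two independent uniform points in one uniformly chosen cell. Let $\mathcal O_k$ be the set of $\psi\in\mathcal H$ such that, for some $T$ and some $\mathcal G$ with cell diameter at most $e^{-kT}/k$, a $\mathcal G$-pair satisfies
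$$\Pr\{d_T(\psi x,\psi x')>\varepsilon\}>a/2.\tag{11}$$
This set is open by Fatou's lemma.

To prove density, fix $\psi_0\in\mathcal H$ and a subdivision $\mathcal G_0$. For a $\mathcal G_0$-pair, the event $\psi_0x\in A$ has probability $a$, and on it $d(\psi_0x,\psi_0x')>\varepsilon$ almost surely. So for some $T$ the open event $d_T(\psi_0x,\psi_0x')>\varepsilon$ has probability greater than $3a/4$.

Divide each cell of $\mathcal G_0$ into $N^n$ subcubes, forming $\mathcal G$, and divide each subcube into $N^n$ pieces. Within each cell of $\mathcal G_0$, let $\pi$ translate piece $l$ of subcube $l'$ to piece $l'$ of subcube $l$. As $N\to\infty$, the image of a $\mathcal G$-pair under $\pi$ converges in law to a $\mathcal G_0$-pair. For large $N$, the map $\psi_0\pi$ therefore satisfies (11) with $3a/4$ in place of $a/2$, and the cells of $\mathcal G$ are small enough.

We use the following standard fact [15]. In dimension at least two, a permutation by translations of the cells of a subdivided cube agrees, outside a set of arbitrarily small volume, with a volume-preserving homeomorphism fixing the cube's boundary.

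Applying this in each cell of $\mathcal G_0$ gives $\tilde\pi\in\mathcal H$ with $\psi_0\tilde\pi\in\mathcal O_k$. This map is close to $\psi_0$ when $\mathcal G_0$ is fine. Thus $\mathcal O_k$ is dense.

By Baire's theorem, choose $\psi\in\bigcap_k\mathcal O_k$. Take $\varepsilon'>0$ such that $|x-x'|\le3\varepsilon'$ implies $|\psi x-\psi x'|\le\varepsilon$. Any $\hat f\in\hat{\mathcal F}$ is $k$-Lipschitz on $\mathcal X$ for some $k\ge1/\varepsilon'$. Use the $T$ and $\mathcal G$ belonging to this $k$.

By Grönwall's inequality, model trajectories from one cell remain within $\varepsilon'$ of each other up to time $T$. If both track the conjugate flow within $\varepsilon'$, then $d_T(\psi x,\psi x')\le\varepsilon$. By (11), the initial conditions with error at least $\varepsilon'$ therefore have measure at least $a\mu(Q)/4$. This holds for every $\hat f$, so the conjugate is not approximable. ∎

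### C.2 Proof of Proposition 4

Use polar coordinates $(r,\vartheta)$ on $\{1/2<r<3/2\}$, put $w=r-1$, and consider
$$\dot w=-\tfrac12w^3e^{-1/w^2},\qquad\dot\vartheta=1+w,$$
with $\dot w=0$ at $w=0$. This field is smooth and points strictly inward. If $w(0)\ne0$, then $|w(t)|=(\log(t+c))^{-1/2}$ with $c=e^{1/w(0)^2}$. Hence
$$\vartheta(t)=t\pm(1+o(1))\,t/\sqrt{\log t}.\tag{12}$$

Take two trajectories on the same side of the unit circle, with constants $c$ and $c'$. Their radial distance does not increase. Their radial coordinates are time translates of one monotone function, so their angular difference changes by at most $|c-c'|/2$. Every point off the unit circle is thus Lyapunov stable, and the flow is non-sensitive.

Suppose a trajectory of an analytic field stays within $1/10$ of one of these trajectories. Its $\omega$-limit set contains no equilibrium. Otherwise it would remain nearly stationary for arbitrarily long intervals, while the target makes a half turn at radius at least $1/2$ within every interval of length $2\pi$.

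By the Poincaré–Bendixson theorem, the trajectory is periodic or spirals toward a periodic orbit, of period $T$ say. In the spiral case the return map is analytic and is not the identity, so it has finite-order contact with the identity. In either case, the $k$th return to a transversal is within $O(k^{-\kappa})$ of the periodic orbit, for some $\kappa\in(0,1)$.

The return times are therefore $t_k=kT+O(k^{1-\kappa})$. The lifted angle at time $t_k$ is $2\pi Wk+O(1)$, where $W$ is the winding number of the periodic orbit. The lifted angles of model and target differ by a bounded amount, so
$$\vartheta(t_k)=\frac{2\pi W}{T}\,t_k+O(t_k^{1-\kappa}).$$
This contradicts (12). ∎
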